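# Fair Machine Unlearning under Pairwise Constraints: Exact Removal in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness requirements that compare individuals tie every training record to all the others, and this has been identified as a central obstacle to efficient machine unlearning. The canonical example is the individual fairness program of Dwork et al., which has a hard constraint for every pair of the $n$ individuals. We show that the cost of unlearning in this program depends on the number of outcomes. For two outcomes, we give a deterministic learner that satisfies every constraint, has loss within $\alpha$ of optimal, and removes any record in worst-case time $O(n/\alpha^6)$. Its state after removal is identical to the state produced by retraining. The result extends to order-type pairwise constraints with nonconvex losses and to all convex pairwise constraints with convex losses. Equalized odds and multicalibration can be imposed alongside individual fairness at a cost that remains linear in $n$. Under the online matrix–vector hypothesis, linear time is essentially optimal. Under its tensor generalization, three outcomes require nearly quadratic time per deletion or prediction.

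## 1 INTRODUCTION

An organization that trains models on personal data may have to honor deletion requests while also preventing discrimination. Retraining a fair model after each request meets both obligations, but is expensive. *Machine unlearning* seeks the same result at lower cost.

Oesterling et al. (2024) initiated the study of provable fair unlearning and identified its main difficulty. Standard unlearning methods need a convex objective with one term per record. Fairness interventions compare records with each other, and are often nonconvex. Their solution gives approximate unlearning for logistic regression with a group penalty of Berk et al. (2017). That penalty is the square of a single average, so violations on different pairs can cancel. This leaves open whether one can forget efficiently when every comparison must hold separately.

Individual fairness (Dwork et al., 2012) is the natural test case. One minimizes the loss over all predictors satisfying $|f(x)-f(x')|\le d(x,x')$, where $d$ is an arbitrary similarity metric. There are $\Theta(n^2)$ constraints on the training set, and removing one person can move everyone's optimal score. The model also cannot ignore much of its data: when all distances equal one, it has to fit each person separately.

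We show that exact unlearning is nevertheless possible in linear time. Fair training reduces to vertex cover in a bipartite graph of conflicting demands. We write each side of this graph as a list, repeat both lists $O(1/\alpha^2)$ times, and store one greedy matching between them. The matching depends only on the current data, and it can be repaired by forward scans. Because of the repetition, it also encodes nearly optimal covers.

Our contributions are as follows:

- We give deterministic, exact, linear-time unlearning under pairwise constraints (Theorems 1 and 2). Requests may be adaptive and may concentrate on any subgroup.
- We maintain the whole trade-off between accuracy and group fairness among individually fair models (Theorem 3). A randomized extension handles many overlapping groups (Theorem 4).
- We give an essentially matching lower bound for two outcomes (Theorem 5).
- We show that a third outcome raises the cost to nearly quadratic, even when no formal forgetting guarantee is required (Theorem 6).

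## 2 RELATED WORK

**Unlearning.** Exact methods use sufficient statistics (Cao and Yang, 2015), sharding (Bourtoule et al., 2021), or stable randomized training (Ullah et al., 2021; Ullah and Arora, 2023). Approximate methods with guarantees mostly treat sums of convex losses (Guo et al., 2020; Regehr et al., 2026). Randomized guarantees can fail when requests depend on released models (Gupta et al., 2021). Requiring the entire state to match retraining is a form of history independence (Naor and Teague, 2001).

**Fairness.** Three common families of definitions are individual fairness (Dwork et al., 2012), group fairness (Hardt et al., 2016), and multi-group fairness (Hébert-Johnson et al., 2018). Our treatment of the last two builds on the reduction to weighted loss minimization of Agarwal et al. (2018).

**Intersections.** The closest work is Oesterling et al. (2024). Koch and Soll (2023) observe that sharding harms minority classes, and Reddy et al. (2026) study exact unlearning for socially fair clustering. We know of no earlier method that unlearns faster than retraining under hard individual fairness constraints.

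**Algorithmic tools.** Several of our ingredients are classical.

- Ordered fitting problems reduce to cuts and covers (Fischer et al., 2002; Ishikawa, 2003; Gottlieb et al., 2014).
- Deleting a vertex changes a greedy matching along one alternating path, a fact familiar from online matching (Karp et al., 1990).
- Repeated greedy load balancing approaches a maximum fractional matching (Motwani et al., 2006; Kapralov, 2013).
- Theorem 2 uses the bipartite doubling of Nemhauser and Trotter (1975) and the majority argument of Baker and Pixley (1975).

The new step is a nearly optimal cover that is both a function of the current data and quickly repairable. Periodic rebuilding, the usual route to dynamic approximation (Gupta and Peng, 2013), retains the influence of deleted records. Low-sensitivity matching algorithms (Yoshida and Zhang, 2025) bound the change in the output rather than the time to compute it. Theorem 5 follows the connection between dynamic vertex cover and matrix–vector products found by Liu (2024).

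## 3 PRELIMINARIES

A dataset $D$ is a multiset of $n$ records $z_i=(x_i,y_i,s_i)$, with features $x_i\in\mathcal X$, label $y_i\in\{0,1\}$, and sensitive attribute $s_i\in\{a,b\}$. We fix any total order on the universe of records. A predictor $f:\mathcal X\to[0,1]$ gives the probability of the positive outcome. Its loss is
$$\mathcal L(f,D)=\frac1n\sum_{i=1}^n\ell(f(x_i),z_i),$$
where each $\ell(\cdot,z)$ is 1-Lipschitz. A *model* $\pi$ is a finite mixture of predictors, and its loss is the corresponding average. Real arithmetic, record comparisons, and loss evaluations take unit time.

**Unlearning.** Let $A(D)$ denote everything the learner stores, including the retained records.

**Definition 1 (Exact unlearning).** A mechanism $M$ is *exact* if $M(A(D),z)=A(D\setminus\{z\})$ for all $D$ and $z\in D$. For a randomized learner, equality must hold for every value of a data-independent seed.

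This gives $(0,0)$-statistical indistinguishability from retraining. For deterministic learners, it does so even when requests are adaptive.

**Fairness.** We work with a generalization of individual fairness.

**Definition 2 (Pairwise class).** A *pairwise class* is a nonempty set
$$\mathcal F=\{f:\ (f(x),f(x'))\in Q_{x,x'}\text{ for all }x,x'\in\mathcal X\},$$
where each $Q_{x,x'}\subseteq[0,1]^2$ is closed. The class is *ordered* if each $Q_{x,x'}$ contains $(0,0)$ and $(1,1)$ and is closed under coordinatewise minimum and maximum. It is *convex* if each $Q_{x,x'}$ is convex.

We access $\mathcal F$ through a data-independent, unit-cost *range oracle*. Given $x,x'$ and a closed interval $I$, it returns the least and greatest values of $f(x')$ among $f\in\mathcal F$ with $f(x)\in I$.

An ordered class contains the constants $0$ and $1$ and is closed under pointwise infima. It therefore has a least member $g_{x,t}$ satisfying $g_{x,t}(x)\ge t$, which the oracle evaluates. Two examples are:

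- *Individual fairness.* For a pseudometric $d$, we have $g_{x,t}(x')=\max\{0,t-d(x,x')\}$. One oracle call is one distance evaluation.
- *Monotonicity.* If $f(x)\le f(x')$ is required whenever $x\preceq x'$ in a partial order, then $g_{x,t}(x')=t\cdot\mathbf 1[x\preceq x']$.

For group fairness, let $m_{s,y}(\pi)$ be the mean score of records with attribute $s$ and label $y$. The absolute equalized odds difference is
$$\mathrm{AEOD}(\pi)=\tfrac12\sum_{y\in\{0,1\}}|m_{a,y}(\pi)-m_{b,y}(\pi)|.$$

## 4 FAIR UNLEARNING UNDER PAIRWISE CONSTRAINTS

We describe the algorithm for an ordered class. Fix $\alpha\in(0,1)$ and set
$$q=\lceil5/\alpha\rceil,\qquad R=q(q+1).$$

### 4.1 A Fair Objective as a Conflict Graph

For a record $z$ with features $x$, define $\bar\ell_z(j)=\lfloor q\,\ell(j/q,z)\rfloor$ for $j=0,\dots,q$. The increments $\Delta_{z,j}=\bar\ell_z(j)-\bar\ell_z(j-1)$ lie in $\{-1,0,1\}$. For each $j\in[q]$, the record makes two *basic demands*:
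$$\text{up: } f(x)\ge j/q,\qquad\qquad\text{down: } f(x)<j/q.$$
It makes a second copy of the up demand if $\Delta_{z,j}=-1$, and of the down demand if $\Delta_{z,j}=1$. The number of demands that $f$ violates is then its total rounded loss plus a constant.

The *conflict graph* $G$ has the up demands on its left side and the down demands on its right. It joins $f(x)\ge t$ to $f(x')<t'$ when $g_{x,t}(x')\ge t'$. Edges are evaluated when needed and are never stored. A vertex cover $C$ defines the predictor
$$f_C=\max\big(\{0\}\cup\{g_{x,t}:\text{an up demand }f(x)\ge t\text{ lies outside }C\}\big)\in\mathcal F. \tag{1}$$

### 4.2 The Unlearning Algorithm

**Training.** Sort each side of $G$ by record, with a fixed order within each record. Concatenate $R$ copies of each side, calling each copy a *block*. Write $(r,v)$ for vertex $v$ in block $r$. Two list elements are adjacent when their vertices are adjacent in $G$.

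Go through the left list in order, matching each element to its first unmatched neighbor if it has one. The state consists of the sorted data and this *greedy matching*.

Let $\operatorname{blk}(e)$ be the block of the partner of $e$, or $\infty$ if $e$ is unmatched. Define
$$C_{r,c}=\{v\text{ left}:\operatorname{blk}(r,v)\le c\}\ \cup\ \{w\text{ right}:\operatorname{blk}(c,w)\le r\}, \tag{2}$$
and let $\mathcal H=\{(r,c)\in[R]^2:|r-c|\le q\}$. We will show that each $C_{r,c}$ is a vertex cover. The model $\pi$ is the uniform mixture of the predictors $f_h:=f_{C_h}$ over $h\in\mathcal H$.

The matching also determines a table of approximate scores,
$$u_{h,i}=\tfrac1q\,\#\{\text{basic up demands of record }i\text{ outside }C_h\}.$$

**Model Update.** To remove a record, remove its at most $3qR$ list elements one at a time. If the removed element $v$ had a partner $w$, run the following repair.

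1. Scan forward from the position of $v$. Find the first neighbor $v'$ of $w$ that is unmatched or is matched to an element later than $w$. If there is none, stop.
2. Match $w$ to $v'$. If this displaces an element $w'$, return to step 1 with $(w',v')$ in place of $(w,v)$.

**Runtime Complexity.** The lists have length $O(nqR)$, and the scan never moves backward. Removing a record therefore takes $O(nq^2R^2)=O(n/\alpha^6)$ time. Storage is $O(n/\alpha^3)$ words, and evaluating one $f_h$ at any point takes $O(n/\alpha)$ time. Training takes $O(n^2/\alpha^4)$ time, because each copy of a left vertex can resume scanning where its previous copy stopped.

### 4.3 Theoretical Guarantees

**Guarantee on Unlearning.** Our main result requires neither convexity nor noise.

**Theorem 1 (Exact unlearning in linear time).** *For every ordered class and every 1-Lipschitz loss, the algorithm has the following properties.*

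1. *Unlearning is deterministic and exact, and takes worst-case time $O(n/\alpha^6)$. Insertions take the same time.*
2. *Every $f_h$ lies in $\mathcal F$, and $\mathcal L(\pi,D)\le\inf_{f\in\mathcal F}\mathcal L(f,D)+\alpha$. The single predictor with the smallest cover satisfies the same bound.*
3. *For uniform $h\in\mathcal H$, we have $\mathbb E_h\frac1n\sum_i|u_{h,i}-f_h(x_i)|\le\alpha$. A deletion changes at most $6qR^2$ table entries of surviving records, and the new table $u'$ satisfies $\mathbb E_h\sum_{i\text{ surviving}}|u_{h,i}-u'_{h,i}|\le3(q+1)$.*

The constraints hold on all of $\mathcal X$, including pairs of people who were never in the data. Part 3 shows that the total effect of one record on the other entries of the table is bounded independently of $n$.

Convexity can replace the order structure.

**Theorem 2 (All convex pairwise constraints).** *Let $\mathcal F$ be a convex pairwise class. Suppose each $\ell(\cdot,z)$ is convex and 1-Lipschitz, and its minimum and sublevel sets on an interval are computable in unit time. Then a deterministic learner maintains an $\alpha$-optimal $f\in\mathcal F$, with exact unlearning in time $O(n/\alpha^6)$ and predictions in time $O(n)$.*

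**Guarantee on Group Fairness.** A *test* is a function $\phi(t,z)\in[-1,1]$ that is 1-Lipschitz in $t$. Given tests $\phi_1,\dots,\phi_K$, write
$$\Phi_k(\pi)=\mathbb E_{f\sim\pi}\frac1n\sum_i\phi_k(f(x_i),z_i).$$
In the next two theorems, $\mathcal F$ is ordered and all models are mixtures over $\mathcal F$.

**Theorem 3 (The whole trade-off is unlearnable).** *For constant $K$, a deterministic learner maintains $O(\alpha^{-K})$ models $\pi_w$ and vectors $\hat\Phi_w$, with exact unlearning in time $O(n/\alpha^{K+6})$, such that:*

1. *$\|\hat\Phi_w-\Phi(\pi_w)\|_\infty\le\alpha$ for every $w$;*
2. *for every model $\pi$, the vector $\Phi(\pi)$ is within $\ell_\infty$ distance $4\alpha$ of $\operatorname{conv}\{\hat\Phi_w\}$.*

For equalized odds, assume $|\ell|\le1$ and use five tests: the loss and the four functions $t\cdot\mathbf 1[(s,y)=(s',y')]$. Let $p>0$ be the smallest fraction of the current data in one of these four cells. AEOD is a convex, piecewise linear function of $\Phi$, and is $(2/p)$-Lipschitz in $\ell_\infty$.

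Given $\gamma\ge0$, minimize the loss coordinate over $\operatorname{conv}\{\hat\Phi_w\}$ subject to AEOD at most $\gamma+8\alpha/p$. This linear program has size independent of $n$. By Theorem 3, the resulting mixture satisfies
$$\mathrm{AEOD}(\pi)\le\gamma+\frac{10\alpha}{p},\qquad \mathcal L(\pi,D)\le\inf_{\pi':\,\mathrm{AEOD}(\pi')\le\gamma}\mathcal L(\pi',D)+5\alpha.$$

**Guarantee on Multi-Group Fairness.** Randomization removes the exponential dependence on $K$.

**Theorem 4 (Many tests).** *A randomized learner maintains a model $\pi$ with*
$$\mathbb E\max_k\Phi_k(\pi)\le\inf_{\pi'}\max_k\Phi_k(\pi')+9\alpha,$$
*and unlearns exactly in expected time $(n+K)\operatorname{poly}(1/\alpha,\log K)$. The expectations assume requests that are independent of the seed.*

For a family of subgroups $S\subseteq\mathcal X$, the tests $\pm\mathbf 1[x\in S](y-t)$ express multiaccuracy. For multicalibration, round the score randomly and without bias to an adjacent multiple of $1/b$. Let $\Lambda_v(t)$ be the probability of rounding $t$ to $v$, and use the tests $\pm\mathbf 1[x\in S]\Lambda_v(t)(y-v)/b$. A loss with a fairness penalty corresponds to the tests $(\ell+\gamma\phi_k)/(1+\gamma)$. Since fairness notions can conflict, the guarantee is relative to the best model over $\mathcal F$.

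## 5 LOWER BOUNDS

### 5.1 Setup

In the program of Dwork et al. with $\kappa$ outcomes, each record has a cost vector in $[0,1]^\kappa$. Each remaining individual receives a distribution $\mu_i$ over outcomes, subject to $\mathrm{TV}(\mu_i,\mu_j)\le d(x_i,x_j)$. The objective is the average expected cost. For $\kappa=2$, every feasible assignment extends to all of $\mathcal X$ (McShane, 1934), so Theorem 1 solves this program.

An *$\alpha$-solver* trains on $n$ records in polynomial time, processes requests, and returns $\mu_i$ when asked for a prediction. For every fixed request sequence, its final assignment must be feasible and $\alpha$-optimal with probability at least $1-n^{-2}$. We impose no forgetting requirement, so the bounds also apply to approximate unlearning methods that meet this guarantee.

In the $\mathrm{OuMv}_k$ problem, one preprocesses $B\subseteq[N]^k$. Each online query gives sets $U_1,\dots,U_k\subseteq[N]$ and asks whether $B$ meets $U_1\times\dots\times U_k$. The *$\mathrm{OuMv}_k$ hypothesis* (Jin and Xu, 2022) says that no algorithm with polynomial preprocessing answers $N$ queries in total time $N^{k+1-\Omega(1)}$. We take it to include bounded-error algorithms. The case $k=2$ is equivalent to the OMv hypothesis (Henzinger et al., 2015).

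Several other fine-grained hypotheses have recently been refuted (Alman and Vassilevska Williams, 2026), so we also give unconditional bounds. They use the following result.

**Fact 1 (Chakraborty et al., 2018).** *A deterministic data structure for $\mathrm{OuMv}_2$ that stores $\tilde O(N)$ bits besides the read-only matrix $B$ must read $\tilde\Omega(N^2)$ entries of $B$ on some query. This holds even if computation and access to the stored bits are free.*

### 5.2 Two Outcomes

**Theorem 5 (Linear time is needed).** *Let $\kappa=2$ and $\alpha=1/32$.*

1. *Under OMv, no $\alpha$-solver has both deletion and prediction time $O(n^{1-\beta})$, for any $\beta>0$.*
2. *Unconditionally, a deterministic $\alpha$-solver with $\tilde O(n)$ bits of state makes $\tilde\Omega(n)$ distance evaluations in some deletion or prediction.*

### 5.3 Three Outcomes

**Theorem 6 (Nearly quadratic time is needed).** *Let $\kappa=3$.*

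1. *Assume the $\mathrm{OuMv}_k$ hypothesis for all $k$. For every $\beta>0$ there is a constant $\alpha>0$ such that no $\alpha$-solver has both deletion and prediction time $O(n^{2-\beta})$.*
2. *There is an absolute constant $\alpha>0$ for which the following holds for $\alpha$-solvers that also support insertions. Under OMv, they cannot perform all operations in time $O(n^{2-\beta})$, for any $\beta>0$. Unconditionally, if they are deterministic and have $\tilde O(n)$ bits of state, some operation makes $\tilde\Omega(n^2)$ distance evaluations.*

With two outcomes, the triangle inequality collapses every chain of constraints into a single comparison. With three, lower bounds on two of a person's outcome probabilities give an upper bound on the third. Constraints can then combine along a tree, and checking them is as hard as finding a copy of that tree.

## 6 CONCLUSION

Pairwise comparisons do not by themselves prevent efficient unlearning. For binary decisions, individual, group, and multi-group fairness are jointly compatible with exact removal in linear time. With three outcomes, individual fairness does create a computational barrier.

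Our guarantees concern the empirical objective, and the lower bounds constrain deletion and prediction time together. The deletion-only bound for three outcomes is conditional. We have not evaluated the algorithm experimentally, and the best dependence on $\alpha$ remains open.

## A APPENDIX

### A.1 Proof of Theorem 1

The proof rests on two lemmas about greedy matchings. Consider any matching between two ordered lists. Write $P(e)$ for the partner of $e$, with $P(e)=\infty$ if it has none. An adjacent pair $(w,v)$ is *blocking* if $P(w)>v$ and $P(v)>w$.

**Lemma 1 (Repair in one scan).** *The greedy matching is the unique matching with no blocking pair. After one element is deleted or inserted, it can be restored in time linear in the list lengths. If the lists are divided into $R$ consecutive blocks, a deletion changes at most $2R$ of the indicators $\mathbf 1[\operatorname{blk}(e)\le r]$, over surviving elements $e$ and $r\in[R]$.*

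*Proof.* The greedy rule passes over a neighbor only when an earlier element has taken it, so it leaves no blocking pair.

Conversely, take a matching with no blocking pair and a left element $w$. Let $v$ be the first neighbor of $w$ that is not matched to an earlier element. If there is none, $w$ is unmatched. Otherwise $P(w)\ge v$ and $P(v)\ge w$. The pair does not block, so $w$ and $v$ are partners. By induction along the left list, the matching is greedy.

The blocking condition is symmetric, so the following argument applies to either side. The repair maintains this invariant: $w$ is unmatched, and every blocking pair has the form $(w,v'')$ with $v''>v$.

The invariant holds just after $v$ is deleted. Indeed, a neighbor $v''<v$ did not previously block with $w$, so $P(v'')\le w$, and this is still true.

Step 1 finds the first $v'$ that blocks with $w$. After step 2, the element $w$ is in no blocking pair. The partner of $v'$ has moved earlier, which cannot create a blocking pair. Thus only the displaced element $w'$, if there is one, can block. It does not block with $v'$, because $w<w'$. A neighbor $v''<v'$ of $w'$ had $P(v'')\le w'$ before the step, and still does. The invariant therefore holds for $(w',v')$.

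At termination there is no blocking pair, and each position has been scanned at most once. For an insertion, run the same repair with $w$ the new element, starting before the first position of the opposite list.

Finally, a deletion visits increasing sequences $v_0<v_1<\cdots$ and $w_0<w_1<\cdots$, where $v_0$ is the deleted element and the last element visited is $\infty$. The partner of $w_i$ moves from $v_i$ to $v_{i+1}$. For $i\ge1$, the partner of $v_i$ moves from $w_i$ to $w_{i-1}$. Each increasing sequence crosses the end of a given block at most once. Hence at most $R$ indicators change on each side. $\square$

**Lemma 2 (Nearly optimal covers).** *Let $G$ be any bipartite graph, with minimum vertex cover size $\tau$. Every set in (2) is a vertex cover, and $\mathbb E_{h\in\mathcal H}|C_h|\le(1+1/q)\tau$.*

*Proof.* For an edge $vw$ with $v$ on the left, the pair $((r,v),(c,w))$ does not block. Therefore $\operatorname{blk}(r,v)\le c$ or $\operatorname{blk}(c,w)\le r$, so $C_{r,c}$ covers the edge.

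We count $\sum_{h\in\mathcal H}|C_h|$ by matched pairs. Suppose $(r_0,v)$ is matched to $(c_0,w)$. This pair puts $v$ into $C_{r_0,c}$ for $c\ge c_0$, and puts $w$ into $C_{r,c_0}$ for $r\ge r_0$. Every membership arises in this way.

Call $c-r$ the offset of $(r,c)$. The first family of indices has distinct offsets that are at least $c_0-r_0$. The second has distinct offsets that are at most $c_0-r_0$. Only $2q+1$ offsets occur in $\mathcal H$, so the pair contributes at most $2q+2$.

The $R$ copies of a minimum cover meet every matched pair, so there are at most $R\tau$ pairs. Also $|\mathcal H|=(2q+1)R-q(q+1)=2qR$. The average cover size is thus at most $(2q+2)R\tau/(2qR)$. $\square$

*Proof of part 1.* The demands of a record depend only on that record, and adjacency depends only on the two demands. By Lemma 1, at most $3qR$ repairs produce the greedy matching for the new dataset. Each costs $O(nqR)$ time, which also suffices to renumber and compact the arrays. The stored state is then identical to that of retraining.

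*Proof of part 2.* Let $V(f)$ count the demands that $f$ violates. For a record $z$, put $\lambda=\lfloor qf(x)\rfloor$. Its contribution to $V(f)$ is
$$q+\#\{j>\lambda:\Delta_{z,j}=-1\}+\#\{j\le\lambda:\Delta_{z,j}=1\}=q+\#\{j:\Delta_{z,j}=-1\}+\bar\ell_z(\lambda)-\bar\ell_z(0).$$
In particular, $V(f)\le2qn$. Since $\ell(t,z)-\bar\ell_z(\lfloor qt\rfloor)/q\in[-1/q,2/q]$, any two predictors satisfy
$$\mathcal L(f',D)-\mathcal L(f,D)\le\frac{V(f')-V(f)}{qn}+\frac3q. \tag{3}$$

If $f\in\mathcal F$ satisfies $f(x)\ge t$, then $f\ge g_{x,t}$, so $f$ violates every adjacent down demand. The violated demands therefore form a cover, and $\tau\le V(f)\le2qn$. Lemma 2 gives
$$\mathbb E_h|C_h|-\tau\le\tau/q\le2n. \tag{4}$$

The predictor $f_C$ in (1) satisfies every up demand outside $C$. It also satisfies every down demand outside $C$, because none is adjacent to an up demand outside $C$. Thus $V(f_h)\le|C_h|$. By (3) and (4), the average excess loss over any $f\in\mathcal F$ is at most $5/q\le\alpha$. The same argument applies to the smallest cover.

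*Proof of part 3.* The predictor $f_h$ satisfies exactly $\lfloor qf_h(x_i)\rfloor$ basic up demands of record $i$, including the $qu_{h,i}$ that lie outside $C_h$. The cover $C_h$ contains all violated demands, so it contains exactly $|C_h|-V(f_h)\le|C_h|-\tau$ satisfied ones. By (4),
$$\mathbb E_h\frac1n\sum_i|f_h(x_i)-u_{h,i}|\le\frac1q+\frac{2n}{qn}\le\alpha.$$

By Lemma 1, deleting a record changes at most $3qR\cdot2R=6qR^2$ indicators. Each affects at most one table entry, by $1/q$. Dividing the total by $|\mathcal H|=2qR$ gives $3R/q=3(q+1)$. $\square$

### A.2 Proof of Theorem 2

**Lemma 3 (Planar convexity).** *Let $Q\subseteq\mathbb R^2$ be nonempty, compact, and convex. Then $Q$ contains the coordinatewise median of any three of its points, and the center of its bounding box.*

*Proof.* Translate the point in question to the origin. By separation, it suffices to find, for every $w\in\mathbb R^2$, a point $v\in Q$ with $\langle w,v\rangle\le0$.

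For the median, at least two of the three points have $w_1v_1\le0$, and at least two have $w_2v_2\le0$. One point has both properties.

For the box, let its half-widths be $b_1,b_2$. Points of $Q$ on suitable sides of the box have inner products at most $-|w_1|b_1+|w_2|b_2$ and $|w_1|b_1-|w_2|b_2$, respectively. One of these bounds is nonpositive. $\square$

**Lemma 4 (Pairs suffice).** *In a convex pairwise class, finitely many interval conditions $f(x_i)\in I_i$ are jointly satisfiable whenever every set of at most two of them is.*

*Proof.* Use induction on the number of conditions. Given at least three, choose three members of $\mathcal F$ that satisfy all but the first, all but the second, and all but the third, respectively. Their pointwise median lies in $\mathcal F$ by Lemma 3. At each $x_i$, at least two of the three values lie in $I_i$, so the median does too. $\square$

*Proof of Theorem 2.* For a record $z$ with features $x$, let $J_z=\{f(x):f\in\mathcal F\}$, and let $\ell_z^*$ be the minimum of $\ell(\cdot,z)$ on this interval. For real $j\in[0,q]$, define the nonempty interval
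$$I_z(j)=\{t\in J_z:\ell(t,z)\le\ell_z^*+j/q\}.$$
Note that $I_z(q)=J_z$. The record makes the demands $f(x)\in I_z(j)$ for $j=0,\dots,q-1$. Any $f\in\mathcal F$ violates
$$V(f)=\sum_z\big\lceil q(\ell(f(x),z)-\ell_z^*)\big\rceil\le qn$$
demands.

Put one copy of every demand on each side of a bipartite graph. Join two demands when no member of $\mathcal F$ satisfies both, which takes one oracle call to decide. Both copies of the demands violated by $f$ together form a cover. Maintain the greedy matching as before, and let $C$ be the first smallest cover among the $C_h$. This takes $O(n/\alpha^6)$ time per deletion. By Lemma 2, $|C|\le2V(f)+2n$ for every $f\in\mathcal F$.

Let $a_z$ be the least $j$ whose left demand lies outside $C$, or $q$ if there is none. Define $b_z$ in the same way on the right. Then $\sum_z(a_z+b_z)\le|C|$.

For any two records $z,z'$, some member of $\mathcal F$ meets $I_z(a_z)$ and $I_{z'}(b_{z'})$, since $C$ is a cover. Another meets $I_z(b_z)$ and $I_{z'}(a_{z'})$. By convexity, their average meets $I_z(\frac{a_z+b_z}2)$ and $I_{z'}(\frac{a_{z'}+b_{z'}}2)$. Lemma 4 now shows that
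$$\mathcal F'=\big\{f\in\mathcal F:f(x)\in I_z\big(\tfrac{a_z+b_z}2\big)\text{ for all }z\in D\big\}$$
is nonempty. Every $f'\in\mathcal F'$ and $f\in\mathcal F$ satisfy
$$\sum_z(\ell(f'(x),z)-\ell_z^*)\le\frac{|C|}{2q}\le\sum_z(\ell(f(x),z)-\ell_z^*)+\frac{2n}q.$$
Hence every member of $\mathcal F'$ is $\alpha$-optimal.

At a query point, predict the midpoint of the range of $\mathcal F'$ there. By Lemma 4, applied with one additional condition fixing the value at that point, this range is the intersection of $n$ intervals returned by the oracle. The projection of $\mathcal F'$ onto any two points is compact and convex, so by Lemma 3 it contains the pair of midpoints. The midpoint predictor therefore lies in $\mathcal F'$. $\square$

### A.3 Proof of Theorem 3

For every $w\in(\alpha/K)\mathbb Z^K$ with $\|w\|_1\le1$, run Theorem 1 with the loss $\sum_kw_k\phi_k$. Let $\pi_w$ be its model. From its score table, compute
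$$\hat\Phi_{w,k}=\mathbb E_h\frac1n\sum_i\phi_k(u_{h,i},z_i). \tag{5}$$
Recomputing (5) takes $O(nq^4)$ time. Theorem 1 then gives exactness, the running time, and part 1.

Suppose some $\Phi(\pi)$ is at distance more than $3\alpha$ from $\operatorname{conv}\{\Phi(\pi_w)\}$. Separation gives $w^\circ$ with $\|w^\circ\|_1=1$ and $\langle w^\circ,\Phi(\pi_w)-\Phi(\pi)\rangle>3\alpha$ for every grid point $w$.

Round $w^\circ$ toward zero to a grid point $w$, so that $\|w-w^\circ\|_1\le\alpha$. Tests lie in $[-1,1]$, so $\langle w,\Phi(\pi_w)-\Phi(\pi)\rangle>\alpha$. This contradicts the $\alpha$-optimality of $\pi_w$. Together with part 1, this proves part 2. $\square$

### A.4 Proof of Theorem 4

We run multiplicative weights over the tests. Its random choices are coupled across datasets, in the manner of Ullah et al. (2021).

**Algorithm.** Let $T=\lceil\alpha^{-2}\ln(2K)\rceil$ and $m=\lceil\alpha^{-2}\rceil$. The seed consists of independent standard exponential variables $E_{r,j,k}$. In round $r=1,\dots,T$:

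1. Set $w_k=\exp(\alpha\sum_{r'<r}\hat\Phi^{r'}_k)$ and $\lambda^r=w/\|w\|_1$.
2. For $j\in[m]$, choose $k_j=\arg\min_kE_{r,j,k}/w_k$. These are independent samples from $\lambda^r$.
3. Run Theorem 1 with the loss $\ell^r=\frac1m\sum_j\phi_{k_j}$. Call its model $\pi^r$, and compute $\hat\Phi^r$ by (5).

The output $\pi$ is the uniform mixture of $\pi^1,\dots,\pi^T$.

**Accuracy.** By Hoeffding's lemma, $\ln\|w\|_1$ grows by at most $\alpha\langle\lambda^r,\hat\Phi^r\rangle+\alpha^2/2$ in round $r$. Therefore
$$\max_k\frac1T\sum_r\hat\Phi_k^r\le\frac1T\sum_r\langle\lambda^r,\hat\Phi^r\rangle+\frac{3\alpha}2. \tag{6}$$

Condition on the earlier rounds. Let $\psi_i=\ell^r(\cdot,z_i)-\sum_k\lambda_k^r\phi_k(\cdot,z_i)$ and $e_r=\frac1n\sum_i\|\psi_i\|_\infty$. We have
$$\|\psi_i\|_\infty\le|\psi_i(0)|+\int_0^1|\psi_i'(t)|\,dt.$$
Both $\psi_i(0)$ and, for almost every $t$, $\psi_i'(t)$ are averages of $m$ independent centered variables with variance at most one. Thus $\mathbb Ee_r\le2/\sqrt m\le2\alpha$.

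For any model $\pi'$, parts 2 and 3 of Theorem 1 give
$$\langle\lambda^r,\hat\Phi^r\rangle\le\langle\lambda^r,\Phi(\pi^r)\rangle+\alpha\le\langle\lambda^r,\Phi(\pi')\rangle+2\alpha+2e_r.$$
Substitute this into (6), and replace $\hat\Phi^r$ by $\Phi(\pi^r)$ on the left at a cost of $\alpha$. The expected error is at most $8.5\alpha$.

**Unlearning.** Process the rounds in order, recomputing the indices with the same seed. While the indices are unchanged, update the round's matching by Theorem 1. Only $\operatorname{poly}(q)$ table entries change or disappear, so updating the sums in (5) takes $(n+K)\operatorname{poly}(q)$ time. At the first changed index, rebuild that round and all later rounds, at cost $(n^2+nK)\operatorname{poly}(1/\alpha,\log K)$. In both cases the result equals retraining with the same seed.

It remains to bound the probability of rebuilding. In a round with unchanged indices, part 3 of Theorem 1 shows that each $\hat\Phi_k^r$ moves by at most $(3q+5)/n$. If all earlier indices agree, the old and new weights therefore satisfy
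$$|\ln w_k-\ln w_k'|\le\rho:=\alpha T(3q+5)/n.$$
The current round's exponentials are independent of the earlier ones. Integrating over $E_{r,j,k}$ shows that both runs select $k$ in draw $j$ with probability
$$\Big(\sum_{k'}\max\{w_{k'}/w_k,\ w'_{k'}/w'_k\}\Big)^{-1}\ge e^{-2\rho}\lambda_k^r.$$
Each draw thus differs with probability at most $2\rho$. Rebuilding has probability at most $2\rho Tm=O(T^2m/n)$, which gives the stated expected time. $\square$

### A.5 Proof of Theorem 5

Let $B\subseteq[N]^2$, where we may assume that $N$ is a power of four and $\beta\le1$. Create an individual with loss $1-t$ for each row and one with loss $t$ for each column. A row and a column are at distance $1/2$ if their pair is in $B$. All other distinct individuals are at distance $1$. This is a metric on $n=2N$ points.

Consider a query $(U_1,U_2)$ with both sets nonempty and of size at most $m$. Delete everyone else and read the remaining scores. If $B$ misses $U_1\times U_2$, the optimal loss is zero. An average loss above $1/32$ therefore proves that the answer is yes.

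Otherwise the total loss is at most $m/16$, so the set $W$ of individuals with loss at least $1/4$ has size at most $m/4$. Fairness forces the two losses of a pair in $B$ to sum to at least $1/2$. Hence every pair of $B$ in $U_1\times U_2$ meets $W$.

Split each $U_j$ into four parts of size at most $m/4$. Recurse on $U_1\cap W$ against each part of $U_2$, and on $U_2\cap W$ against each part of $U_1$. This gives eight subproblems of side at most $m/4$. At depth $J$, inspect the entries of $B$ directly. If each deletion or prediction costs at most $\theta\ge1$, the whole query costs
$$O(8^JN\theta)+O(N^2/2^J). \tag{7}$$

For part 1, take $\theta=O(N^{1-\beta})$ and $J=\lfloor\frac\beta4\log_2N\rfloor$. Then (7) is $O(N^{2-\beta/4})$. Over $N$ queries there are $O(N^{7/4})$ calls to the solver. Train an independent copy for each call during preprocessing. The requests to a copy are independent of its seed, so all copies succeed with probability $1-o(1)$. This contradicts OMv.

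For part 2, store one trained state and restart from it in each call. A distance evaluation reads at most one entry of $B$, so (7) also bounds the number of entries read, with $\theta$ counting distance evaluations. Choose $2^J$ to be a sufficiently large fixed power of $\log N$, rounded to a power of two. Fact 1 then forces $\theta=\tilde\Omega(N)$. $\square$

### A.6 Proof of Theorem 6

For three outcomes, $\mathrm{TV}(\mu,\mu')=\|\mu-\mu'\|_\infty$. We first show that the fairness program can detect a copy of a fixed tree.

**Construction.** Let $\mathcal T$ be a tree with $E\ge3$ edges, in which every inner node has degree three. Each node $t$ has its own set of points $V_t$, which is a singleton for a leaf. For each tree edge $tt'$, some pairs in $V_t\times V_{t'}$ are *linked*. A leaf's point is linked to every point of its neighbor. A *copy* of $\mathcal T$ chooses one remaining point from each $V_t$. The copy is *linked* if the chosen pair is linked along every tree edge.

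Properly color the edges of $\mathcal T$ with $\{1,2,3\}$. Give adjacent nodes opposite signs $\sigma_t\in\{\pm1\}$, and root the tree at a leaf. Put
$$h=\frac1{10E},\qquad\eta=\frac h{2E},\qquad v_1=(2,-1,-1),\quad v_2=(-1,2,-1),\quad v_3=(-1,-1,2).$$
Give the root the position $(\frac13,\frac13,\frac13)$, and define the other positions by $p_t-p_{t'}=\sigma_thv_j$ along an edge $tt'$ of color $j$. Each $p_t$ is a distribution with all coordinates at least $\frac13-\frac15$.

For distinct points $x\in V_t$ and $x'\in V_{t'}$, define
$$d(x,x')=\|p_t-p_{t'}\|_\infty+e(x,x'),\qquad e(x,x')=\begin{cases}0&\text{if }tt'\text{ is an edge and }x,x'\text{ are linked},\\ \eta&\text{if }tt'\text{ is an edge and they are not linked},\\ h&\text{otherwise}.\end{cases}$$

This is a metric. Consider distinct points $x,x',x''$. If $e(x,x')=h$ or $e(x',x'')=h$, the triangle inequality follows from that of the norm, since $e(x,x'')\le h$. Otherwise both steps follow tree edges, so their total length is at least $4h$. In that case $d(x,x'')\le h\|v_j-v_{j'}\|_\infty+h\le4h$, where $j,j'$ are the colors of these edges.

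For an assignment $\mu$, write $\xi(x)=\sigma_t(\mu(x)-p_t)$ for $x\in V_t$. The coordinates of $\xi(x)$ sum to zero. If leaf $t$ has point $x_t$ and edge color $j(t)$, define the *gain*
$$\Gamma(\mu)=\sum_{\text{leaves }t}\xi_{j(t)}(x_t).$$

**Lemma 5 (Gain detects trees).** *Suppose every $V_t$ has a remaining point. The maximum gain of a fair assignment equals the minimum, over copies of $\mathcal T$, of the sum of $e$ along the edges. In particular, it is zero if a linked copy exists and at least $\eta$ otherwise.*

*Proof.* Along a tree edge of color $j$, the fairness constraint in coordinate $j$ gives
$$\xi_j(x)+\xi_j(x')\le e(x,x'). \tag{8}$$
Sum (8) over the edges of any copy. Each inner point contributes $\xi_1+\xi_2+\xi_3=0$, so the left side sums to $\Gamma(\mu)$. This proves the upper bound.

For the lower bound, define $s(x)=0$ at non-root leaves and proceed toward the root. If $x\in V_t$ and $t'$ is the child of $t$ along color $j$, put
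$$m_j(x)=\min_{\text{remaining }x'\in V_{t'}}\big(e(x,x')+s(x')\big),\qquad s(x)=\sum_{\text{child colors }j}m_j(x).$$
Thus $s(x)$ is the least cost of a copy of the subtree at $t$ that uses $x$. In particular, $0\le s(x)\le E\eta=h/2$. Define an assignment as follows.

- At an inner point, set $\xi_j=m_j$ for the two child colors, and $\xi_j=-s$ for the parent color.
- At a non-root leaf, set $\xi=0$.
- At the root, set $\xi_j=s$ for its edge color, and set the other two coordinates to $-s/2$.

Each $\xi(x)$ sums to zero and has $\|\xi(x)\|_\infty\le h/2$. Hence each $\mu(x)$ is a distribution, and all constraints with $e=h$ hold.

Consider a parent point $x$ and a child point $x'$ along color $j$. In the other two coordinates their distributions differ by at most $h+h\le d(x,x')$. In coordinate $j$ they differ by $2h+m_j(x)-s(x')$, which lies between $h$ and $2h+e(x,x')=d(x,x')$. The assignment is therefore fair. Its gain is the value of $s$ at the root, which is the least cost of a copy. $\square$

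**From gain to loss.** Let $N_0$ bound the number of points in the dataset from any one node. Give each inner point one record of zero cost. Give each leaf point $N_0$ identical records, with expected cost $1-\mu_{j(t)}$ if $\sigma_t=1$ and $\mu_{j(t)}$ if $\sigma_t=-1$. Fairness forces identical records to receive the same distribution.

The total cost is then a constant minus $N_0\Gamma(\mu)$, and there are at most $(E+1)N_0$ records. Set $\alpha=\eta/(2(E+1))$. By Lemma 5, a fair $\alpha$-optimal assignment has gain at most zero if a linked copy remains, and at least $\eta/2$ otherwise. One prediction per leaf distinguishes these cases.

*Proof of part 1.* Choose an integer $m\ge2/\beta$, put $k=2m$, and let $B\subseteq[N]^k$. Start with a path $t_1,\dots,t_k$.

- For $j\le m$, the points of $t_j$ are the prefixes $(i_1,\dots,i_j)$. For $j>m$, they are the suffixes $(i_j,\dots,i_k)$.
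- Within each half of the path, link points at consecutive nodes when one extends the other.
- Link a point of $t_m$ to a point of $t_{m+1}$ when their concatenation lies in $B$.
- Attach to each $t_j$ a *selector* node with points $[N]$. Link selector point $i$ to the tuples with $i_j=i$.

Add leaves until all of these nodes have degree three. The tree, and hence $\alpha$, depends only on $\beta$. With $N_0=N^m$ we have $n=\Theta(N^m)$, and distances are computable in constant time from $B$.

Given a query with all $U_j$ nonempty, delete from the $j$th selector the points outside $U_j$. A linked copy remains exactly when $B$ meets $U_1\times\dots\times U_k$. The query thus takes at most $kN$ deletions and $O(k)$ predictions, for total time
$$O(N\cdot n^{2-\beta})=O(N^{k+1-\beta m})=O(N^{k-1}).$$
Train one independent copy of the solver for each of the $N$ queries. All copies succeed with probability $1-o(1)$, which contradicts the $\mathrm{OuMv}_k$ hypothesis.

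*Proof of part 2.* Use a path $t_0,t_1,t_2,t_3$, completed with leaves, so that $\alpha$ is an absolute constant. The points of $t_1$ and $t_2$ are the rows and columns of $B\subseteq[N]^2$, linked according to $B$. The possible points of $t_0$ are sets of rows, and those of $t_3$ are sets of columns. Each such point is linked to its members, and none is initially in the dataset. Take $N_0=N$, so $n=\Theta(N)$.

To answer $(U_1,U_2)$, start from a freshly trained state and insert the two points $U_1$ and $U_2$. A linked copy exists exactly when the answer is yes. Each query therefore needs $O(1)$ solver operations. Preparing one trained copy per query gives the bound under OMv. For a deterministic solver, one stored state suffices, and each distance evaluation reads at most one entry of $B$. Fact 1 then gives the unconditional bound. $\square$
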